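# Stochastic Model Predictive Control with Resets Beyond Central Convex Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which i.i.d. disturbances allow a linear stochastic model predictive controller (MPC), tightened by convex symmetric probabilistic reachable sets, to reset its nominal state whenever feasible and still satisfy its chance constraints in closed loop. The known guarantee assumes central convex unimodality. We prove it for a strictly larger class, which is defined through matrix-valued log-concave functions, satisfies Anderson's inequality, and is closed under linear maps and convolution. For disturbances with a density, we show that the guarantee holds for all systems if and only if every finite linear filter of the disturbance has a monotone unimodal output, and that no fixed bound on the filter length suffices. In an explicit family on $\mathbb R^3$ with parameter $h\in[0,1]$, the classical assumption holds exactly for $h\le 2/5$, while the new assumption and the guarantee itself hold exactly for $h\le 1/\sqrt5$.

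## I. Introduction

Under unbounded disturbances, an MPC problem cannot always be initialized at the measured state. A common remedy is to alternate between the measurement and the previous prediction [2]. The switching makes the error dynamics nonlinear, so probabilities computed in prediction need not be valid in closed loop. Hewing and Zeilinger [1] proved that they remain valid if the constraints are tightened by convex symmetric probabilistic reachable sets (PRS) and the disturbance is *central convex unimodal*. Köhler and Zeilinger [3] extended this to interpolated initial states under the same assumptions. Indirect feedback [4] needs no unimodality, but gives up the reset.

The assumption goes back to Anderson [5] and Sherman [6]. Mixtures of uniform distributions on symmetric convex bodies are *monotone unimodal*: a symmetric convex set loses probability as it moves away from the origin. These mixtures are also stable under linear maps and convolution [7], [8], which lets the property pass through the dynamics. Sherman conjectured that they are the only monotone unimodal distributions. Wells [9] disproved this with an example proposed in [7], but his result concerns a single random vector. We know of no earlier example outside Sherman's class whose unimodality is shown to survive all linear filtering.

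This paper shows that such distributions exist and determines what the controller of [1] requires.

1. We introduce *matrix unimodal* distributions and prove that all their filter outputs are monotone unimodal (Theorem 1). A semidefinite condition produces examples that are not central convex unimodal (Theorem 2).
2. For disturbances with a density, monotone unimodality of all filter outputs is necessary and sufficient for the guarantee to hold in all state dimensions (Theorem 3). Filters of bounded length do not suffice, whatever the probability level (Theorem 4).
3. In an explicit family, matrix unimodality gives the exact limit of the guarantee, and the classical assumption does not (Theorem 5). In high dimension, a disturbance can have the guarantee while being almost singular to every central convex unimodal distribution (Corollary 2).

Our main analytic tool is matrix-valued log-concavity, due to Raufi [10], in the $L^2$ form of Cordero-Erausquin [11]. The examples use Lovász's orthogonal representations of graphs [12], [13]. The idea of using projections that commute only locally comes from quantum contextuality, where the same thresholds $2/5$ and $1/\sqrt5$ occur [14].

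Section II fixes the controller and the notions of unimodality. Section III develops the new class, and Section IV characterizes closed-loop constraint satisfaction. Section V contains the examples and Section VI concludes.

## II. Preliminaries

### A. Notation

Closed-loop quantities are written $x(k)$ and predicted ones $x_i$. The Euclidean norm is $|x|$, and $\|b\|_F^2=b^\top Fb$. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. Sets are Borel, symmetry is about the origin, and limits of distributions are weak. The density of $\mathcal N(0,sI)$ is $\gamma_s$.

### B. Considered System

Consider
$$x(k+1)=Ax(k)+Bu(k)+Ew(k),\tag{1}$$
with i.i.d. $w(k)\sim\mathcal Q$ in $\mathbb R^d$, known $x(0)$, and constraints
$$\Pr(x(k)\in\mathcal X)\ge p_x,\qquad \Pr(u(k)\in\mathcal U)\ge p_u.\tag{2}$$
Let $A_K=A+BK$ be Schur stable. The predicted error is $e_{i+1}=A_Ke_i+Ew_i$, $e_0=0$. A set $\mathcal R$ is a PRS of level $p$ if $\Pr(e_i\in\mathcal R)\ge p$ for all $i$.

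Given PRS $\mathcal R_x,\mathcal R_u$ of levels $p_x,p_u$, the controller of [1] minimizes a positive definite quadratic cost subject to
$$\begin{gathered}z_0=z(k),\qquad z_{i+1}=Az_i+Bv_i,\qquad z_H\in\mathcal Z_f,\\ z_i\in\mathcal Z:=\mathcal X\ominus\mathcal R_x,\qquad v_i\in\mathcal V:=\mathcal U\ominus K\mathcal R_u,\qquad 0\le i<H.\end{gathered}\tag{3}$$
It sets $z(k)=x(k)$ if this is feasible, which we call a *reset*. Otherwise it takes the value $z_1$ predicted at time $k-1$. The input is $u(k)=v_0^*+Ke(k)$, where $e(k)=x(k)-z(k)$.

A *design* is a choice of all these data, in any state and input dimension. It is *admissible* if:

- $\mathcal X,\mathcal U,\mathcal R_x,\mathcal R_u,\mathcal Z_f$ are closed and convex and contain the origin;
- both PRS are symmetric;
- $A_K\mathcal Z_f\subseteq\mathcal Z_f\subseteq\mathcal Z$ and $K\mathcal Z_f\subseteq\mathcal V$, with the usual terminal cost decrease on $\mathcal Z_f$;
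- problem (3) is feasible at $x(0)$.

An admissible design is feasible at all times, and
$$e(k+1)=\lambda(k)\big(A_Ke(k)+Ew(k)\big),\qquad e(0)=0,\tag{4}$$
where $\lambda(k)\in\{0,1\}$ depends on $w(0),\dots,w(k)$. The scheme of [3] obeys (4) with $\lambda(k)\in[0,1]$.

**Definition 1 (Reset Safety).** $\mathcal Q$ is *reset-safe* if every admissible design satisfies (2) for all $k\ge0$.

### C. Multivariate Unimodality

**Definition 2 ([7]).** A random vector $S$ is *monotone unimodal* if $\Pr(S+tv\in\mathcal C)$ is non-increasing in $t\ge0$ for every $v$ and every symmetric convex $\mathcal C$. A distribution is *central convex unimodal* (CCU) if it is a limit of mixtures of uniform distributions on symmetric convex bodies.

Even log-concave densities are CCU, and the CCU class is closed under linear maps and convolution [15].

**Definition 3 (Complete Unimodality).** $\mathcal Q$ is *unimodal of order $N$* if, for i.i.d. $w_i\sim\mathcal Q$, the sum
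$$S_N=\sum_{i=0}^{N-1}M_iw_i\tag{5}$$
is monotone unimodal for all $m$ and all $M_i\in\mathbb R^{m\times d}$. It is *completely unimodal* if this holds for every $N$.

Let $\mathcal T$ be the set of functions $\sigma=\kappa*\gamma_s$, where $s>0$ and $\kappa$ is a compactly supported even log-concave density. Each $\sigma$ is smooth, positive, even and log-concave. Its derivatives are bounded. So is $\sigma|\nabla\log\sigma|^2$, because $\nabla\log\sigma$ grows at most linearly.

**Lemma 1.** *A symmetric random vector $S$ is monotone unimodal if and only if $\mathbb E\,\partial_v^2\sigma(S)\le0$ for all $v$ and all $\sigma\in\mathcal T$. Consequently, symmetric monotone unimodal distributions are closed under limits and under convolution with CCU distributions.*

*Proof.* See Appendix.

## III. Matrix Unimodal Distributions

### A. Definitions

A *weight* is a smooth map $F$ from $\mathbb R^D$ to the symmetric positive definite $r\times r$ matrices. For $b=(b_1,\dots,b_D)$ with $b_j\in\mathbb R^r$, put
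$$\Theta_F[b]=-\sum_{j,k}b_k^\top F\,\partial_k(F^{-1}\partial_jF)\,b_j.$$
The weight is *Nakano log-concave* if $\Theta_F\ge0$ at every point [10]. For a scalar weight $F=e^{-V}$ we have $\Theta_F[b]=F\,b^\top\nabla^2V\,b$, so this is ordinary log-concavity. The condition is local and is unaffected by a constant orthogonal change of basis in $\mathbb R^r$. It holds for diagonal weights with log-concave entries.

**Definition 4 (Matrix Unimodality).** Let $F$ be an even, integrable, Nakano log-concave weight, and let $y$ have density $\xi^\top F(y)\xi$ for some $\xi\in\mathbb R^r$. The distribution of a linear image $My$ is called *basic*. A distribution is *matrix unimodal* if it is a limit of basic ones, where $D,r,F,\xi,M$ may all vary.

Diagonal weights give mixtures of even log-concave densities, and hence only CCU distributions.

### B. Complete Unimodality

For an integrable weight $F$, let $L^2(F)$ have inner product $\int a^\top Fb$, and put $La=\Delta a+\sum_jF^{-1}\partial_jF\,\partial_ja$. We use two results from [11, Facts 8 and 9]. First, for $a\in C_c^2(\mathbb R^D,\mathbb R^r)$,
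$$\int\|La\|_F^2=\int\Big(\sum_{j,k}\|\partial_j\partial_ka\|_F^2+\Theta_F[\nabla a]\Big).\tag{6}$$
Second, these functions $La$ are dense in $\{g\in L^2(F):\int Fg=0\}$.

**Lemma 2.** *Let $F$ be an even integrable weight, $M$ a matrix and $\sigma\in\mathcal T$. Suppose that for all $a\in C_c^2$,*
$$I(a):=\int\Big(\sum_{j,k}\|\partial_j\partial_ka\|_F^2+\Theta_F[\nabla a]\Big)\sigma(My)\,dy\ge0.$$
*Then $\int\xi^\top F(y)\xi\;(\partial_v^2\sigma)(My)\,dy\le0$ for all $\xi$ and $v$.*

*Proof.* We adapt the second-derivative argument of [11]. Write $\sigma=e^{-W}$ and $\tilde F(y)=\sigma(My)F(y)$. Take $L$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ with respect to $\tilde F$. The function $g(y)=(\partial_vW)(My)\,\xi$ lies in $L^2(\tilde F)$. It is odd, so $\int\tilde Fg=0$.

Let $m_1,\dots,m_D$ be the columns of $M$, let $m_0=v$, and put $W_{jk}=m_j^\top\nabla^2W(My)\,m_k$. Given $a\in C_c^2$, put $b_0=\xi$ and $b_j=\partial_ja$. The definition of $\Theta$ gives
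$$\Theta_{\tilde F}[\nabla a]=\sigma(My)\,\Theta_F[\nabla a]+\sum_{j,k\ge1}W_{jk}\,b_k^\top\tilde Fb_j,$$
and integration by parts gives $-\langle g,La\rangle=\sum_{j\ge1}\int W_{0j}\,b_0^\top\tilde Fb_j$. Using $\partial_v^2\sigma=((\partial_vW)^2-\partial_v^2W)\sigma$ and then (6),
$$\begin{aligned}
-\int\xi^\top F\xi\,(\partial_v^2\sigma)(My)
&=\int W_{00}\,b_0^\top\tilde Fb_0-\|g\|^2\\
&=\int W_{00}\,b_0^\top\tilde Fb_0-2\langle g,La\rangle+\|La\|^2-\|g-La\|^2\\
&=\int\sum_{j,k\ge0}W_{jk}\,b_k^\top\tilde Fb_j+I(a)-\|g-La\|^2.
\end{aligned}$$
The matrices $(W_{jk})$ and $(b_k^\top\tilde Fb_j)$ are positive semidefinite, so the first term is non-negative. The second is non-negative by assumption. The last can be made arbitrarily small by density. ∎

**Theorem 1.** *The matrix unimodal class contains all CCU distributions and is closed under linear maps, products, convolution, finite mixtures and limits. Every matrix unimodal distribution is completely unimodal.*

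*Proof.* Closure under limits and linear maps follows from the definition. For the other operations it suffices to treat basic distributions, with data $(F_i,\xi_i,M_i)$, $i=1,2$.

For products, use the weight $F_1(y)\otimes F_2(y')$ and the vector $\xi_1\otimes\xi_2$. The logarithmic derivatives in $y$ are $F_1^{-1}\partial_jF_1\otimes I$ and do not depend on $y'$, and conversely. The matrix of $\Theta$ is therefore block diagonal, with positive semidefinite blocks $\Theta_{F_1}\otimes F_2$ and $F_1\otimes\Theta_{F_2}$. A convolution is a linear image of a product.

For a mixture with proportion $\alpha\in(0,1)$, use
$$\operatorname{diag}\big(\alpha F_1(y)\gamma_s(y'),\ (1-\alpha)\gamma_s(y)F_2(y')\big),$$
with $\xi=(\xi_1,\xi_2)$ and $M=[M_1\ M_2]$, and let $s\to0$. Uniform distributions on symmetric convex bodies are limits of densities in $\mathcal T$, so the class contains all CCU distributions.

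Basic distributions are symmetric and satisfy $I(a)\ge0$. By Lemmas 1 and 2, they and their limits are monotone unimodal. By the closure properties, so is every sum (5). ∎

### C. Semidefinite Construction

Since Nakano log-concavity is local, a weight may be diagonal near every point without being diagonal in one common basis. This is how we leave the CCU class.

Let $G$ be a graph on $\{1,\dots,m\}$. Its stable set polytope $\mathrm{STAB}(G)$ is the convex hull of the indicator vectors of its independent sets. Its theta body $\mathrm{TH}(G)$ [13] consists of those $h\in\mathbb R^m$ for which there are vectors $\xi,\eta_1,\dots,\eta_m$ with
$$|\xi|=1,\qquad \xi^\top\eta_j=|\eta_j|^2=h_j,\qquad \eta_j^\top\eta_k=0\ \text{ for every edge }jk.\tag{7}$$
This is a semidefinite feasibility problem in the Gram matrix.

Given $n_1,\dots,n_m\in\mathbb R^d$ and a symmetric convex body $\mathcal D$, put $J(x)=\{j:|n_j^\top x|>1\}$. For $h\in[0,1]^m$, let $\mathcal Q_h$ have density proportional to
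$$f_h(x)=\begin{cases}1,&x\in\mathcal D,\ J(x)=\emptyset,\\ h_j,&x\in\mathcal D,\ J(x)=\{j\},\\ 0,&\text{otherwise.}\end{cases}$$

**Assumption 1.** For distinct non-adjacent $j,k$, we have $|n_j^\top x|+|n_k^\top x|\le2$ on $\mathcal D$.

**Assumption 2.** There are interior points $a_j$ of $\mathcal D$ with $|n_j^\top a_j|>1>|n_k^\top a_j|$ for all $k\ne j$. For each edge $jk$, one of the two points $(a_j\pm a_k)/2$, denoted $a_{jk}$, satisfies $j,k\in J(a_{jk})$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $h\in\mathrm{TH}(G)$, then $\mathcal Q_h$ is matrix unimodal.*

*(b) If Assumption 2 also holds, then $\mathcal Q_h$ is CCU if and only if $h\in\mathrm{STAB}(G)$.*

*Proof.* (a) Replacing $\mathcal D$ by $(1-\delta)\mathcal D$ and letting $\delta\to0$ at the end, we may assume that $\mathcal D$ lies in the open set $\mathcal O$ where all inequalities of Assumption 1 are strict. Let $P_j$ be the orthogonal projection onto the span of $\eta_j$. Then $\xi^\top P_j\xi=h_j$, and $P_jP_k=0$ on edges.

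Choose a smooth $\vartheta$ that vanishes on $(-\infty,0]$ and has $\vartheta''>0$ on $(0,\infty)$. Define the smooth even convex functions
$$\phi_j(x)=\vartheta(n_j^\top x-1)+\vartheta(-n_j^\top x-1),\qquad
U(x)=\int_{|\theta|=1}\vartheta\Big(\theta^\top x-\max_{y\in\mathcal D}\theta^\top y\Big)d\theta.$$
The function $U$ vanishes exactly on $\mathcal D$, and $\nabla^2U\succ0$ outside $\mathcal D$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$, compactly supported in $\mathcal O$ and equal to one near $\mathcal D$.

For large $c$, all the functions
$$cU+\chi\sum_{j\in T}\phi_j,\qquad T\subseteq\{1,\dots,m\},\tag{8}$$
are convex. Indeed, the Hessian of the second term is positive semidefinite off the support of $\nabla\chi$. That support is compact and disjoint from $\mathcal D$, so $\nabla^2U$ is uniformly positive definite on it.

For $\lambda\ge1$, consider the even integrable weight
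$$F_\lambda=\exp\Big(-\lambda\Big[cU\,I+\chi\sum_j\phi_j\,(I-P_j)\Big]\Big).$$
Near a point $x\in\mathcal O$, only indices with $|n_j^\top x|\ge1$ contribute. They are pairwise adjacent, so their projections commute. Hence $F_\lambda$ is diagonal near $x$ in a constant orthonormal basis, and by (8) its entries are log-concave. Off the support of $\chi$ it is a log-concave multiple of $I$. Thus $F_\lambda$ is Nakano log-concave.

As $\lambda\to\infty$, $F_\lambda(x)$ tends to zero outside $\mathcal D$. On $\mathcal D$ it tends to $I$, $P_j$ or $0$, according as $J(x)$ is empty, equals $\{j\}$ or is larger. So $\xi^\top F_\lambda\xi\to f_h$, dominated by the integrable function $e^{-cU}$.

(b) If $h$ is the indicator vector of an independent set $T$, then by Assumption 1, $f_h$ is the indicator of the symmetric convex body $\{x\in\mathcal D:|n_j^\top x|\le1\ \forall j\notin T\}$. Since $f_h$ is affine in $h$, every $h\in\mathrm{STAB}(G)$ gives a CCU distribution.

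Conversely, let $c_j\ge0$ have sum at most one over every independent set. A vertex set $T$ spanning $e(T)$ edges becomes independent after at most $e(T)$ deletions, so $\sum_{j\in T}c_j\le1+e(T)$. For a distribution $\mathcal P$ and $\rho>0$, put
$$\mu(a)=\int(\rho-|x-a|)_+\,d\mathcal P(x).$$
If $\mathcal P$ is uniform on a symmetric convex body, then $\mu$ is even and log-concave. Hence $\mu(a_j)\le\mu(0)$ and $\min\{\mu(a_j),\mu(a_k)\}\le\mu(a_{jk})$. Taking $T=\{j:\mu(a_j)>t\}$ and integrating over $0<t<\mu(0)$ gives
$$\sum_jc_j\,\mu(a_j)\le\mu(0)+\sum_{\text{edges }jk}\mu(a_{jk}).\tag{9}$$
This inequality passes to mixtures and limits, so it holds for all CCU distributions.

Near $0$, $a_j$ and $a_{jk}$, the function $f_h$ equals $1$, $h_j$ and $0$. If $\mathcal Q_h$ is CCU, then (9) with small $\rho$ gives $\sum_jc_jh_j\le1$. Since $\mathrm{STAB}(G)$ is down-closed in the non-negative orthant, these inequalities and $h\ge0$ describe it. ∎

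## IV. Stochastic MPC with Resets

### A. Closed-Loop Chance Constraint Satisfaction

For necessity, a harmful reset must be produced by the feasibility rule itself. The following lemma provides this. Partial sums $S_j$ are as in (5), with $S_0=0$.

**Lemma 3.** *Let $\mathcal Q$ have a density, let $n\ge1$ and $M_0,\dots,M_n\in\mathbb R^{m\times d}$, and let $\mathcal C\subset\mathbb R^m$ and $\mathcal B\subset\mathbb R^d$ be symmetric convex bodies. Put*
$$p^+=\min_{j\le n+1}\Pr(S_j\in\mathcal C),\qquad p^-=\Pr\big(S_n+\mathbf 1_{\{w_n\notin\mathcal B\}}M_nw_n\in\mathcal C\big).$$
*If $p^-<p<p^+$, then some admissible design with $p_x=p$ violates (2) at time $n+2$.*

*Proof.* See Appendix.

**Theorem 3 (Characterization).** *Every completely unimodal distribution is reset-safe. Conversely, every reset-safe distribution with a density is completely unimodal.*

*Proof.* *Sufficiency.* This is the argument of [1], [3]. For symmetric convex $\mathcal R$, let $\Phi_j(e)=\Pr(A_K^je+e_j\in\mathcal R)$. Since $e_j$ has the form (5), we have $\Phi_j(\lambda e)\ge\Phi_j(e)$ for $\lambda\in[0,1]$. By (4),
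$$\mathbb E\,\Phi_j(e(i+1))\ge\mathbb E\,\Phi_j\big(A_Ke(i)+Ew(i)\big)=\mathbb E\,\Phi_{j+1}(e(i)).$$
Chaining these inequalities for $i+j=k-1$ gives
$$\Pr(e(k)\in\mathcal R)\ge\Pr(e_k\in\mathcal R).\tag{10}$$
Together with $z(k)\in\mathcal Z$ and $v_0^*\in\mathcal V$, this yields (2).

*Necessity.* Let $\mathcal Q$ have a density, and let $n$ be the least order for which it is not unimodal. We first find a sum $S_n$, an even log-concave function $\sigma$, vectors $v,\ell$ and a symmetric convex body $\mathcal B$ with $\beta:=\mathcal Q(\mathcal B)\in(0,1)$, such that $g(t)=\mathbb E\,\sigma(S_n+tv)$ satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal B}(w_n)\big(g(\ell^\top w_n)-g(0)\big)\Big]>0.\tag{11}$$

Suppose $\mathcal Q$ is symmetric. Lemma 1 gives $S_n$, $\sigma\in\mathcal T$ and $v$ with $g''(0)>0$. Since $g$ is even, (11) holds for any centered ball $\mathcal B$ with $\beta\in(0,1)$ and any sufficiently small $\ell\ne0$. Here $\beta$ can be taken arbitrarily small.

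Suppose $\mathcal Q$ is not symmetric. Then some $X=\theta^\top w_0$ is not symmetric. By uniqueness of Laplace transforms, $\mathbb E[Xe^{-sX^2}]\ne0$ for some $s>0$. With $S_1=X$, $v=1$ and $\sigma(x)=e^{-sx^2}$ we get $g'(0)\ne0$, so $n=1$. The continuous function $r\mapsto\mathbb E[X\mathbf 1_{\{|X|\le r\}}]$ is not identically zero. It is therefore non-zero at some $r$ with $\Pr(|X|\le r)<1$. Let $\mathcal B$ be the slab $|\theta^\top w|\le r$ intersected with a large ball. First-order expansion gives (11) for $\ell=t\theta$, with $t$ small and of suitable sign.

In both cases, write $\sigma$ as an integral of indicators of its superlevel sets. By (11), one of these symmetric convex bodies $\mathcal C$ satisfies
$$\pi:=\Pr\big(w_n\in\mathcal B,\ S_n+v\ell^\top w_n\in\mathcal C\big)>\beta q,\qquad q:=\Pr(S_n\in\mathcal C).$$
We may assume $q>0$. Indeed, $\Pr(S_n\in t\mathcal C)$ is continuous in $t>0$, because $\mathcal Q$ has a density, and it tends to one. If $q=0$, enlarge $\mathcal C$ until $q$ is small and positive. This does not decrease $\pi$.

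By minimality of $n$, each $S_j$ with $j<n$ is monotone unimodal. Conditioning on $S_n-S_j$ gives $\Pr(S_j\in\mathcal C)\ge q$. Now apply Lemma 3 with the body $\mathcal C\times\mathcal B$ and the matrices
$$\begin{bmatrix}M_i\\0\end{bmatrix}\ (i<n),\qquad\begin{bmatrix}v\ell^\top\\I\end{bmatrix}\ (i=n).$$
For these data, $p^-=\beta q<\min\{q,\pi\}\le p^+$. Hence $\mathcal Q$ is not reset-safe. ∎

**Corollary 1.** *Every matrix unimodal distribution is reset-safe. It also satisfies (10) for every symmetric convex $\mathcal R$ and every choice of $\lambda(k)\in[0,1]$ in (4) that depends only on $w(0),\dots,w(k)$.*

*Proof.* Combine Theorem 1 with the sufficiency argument above. ∎

### B. Filters of Bounded Length

The proof of (10) shows that unimodality of order $N$ ensures (2) up to time $N+1$. No finite order ensures it for all time.

**Theorem 4.** *For every $N\ge1$ and $p\in(0,1)$ there is a symmetric distribution with a bounded, compactly supported density, in a dimension depending on $N$ and $p$, that is unimodal of order $N$ and for which an admissible design with $p_x=p$ violates (2).*

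*Proof.* See Appendix.

## V. Examples

### A. An Exact Threshold

Let $\theta_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$, with indices modulo five. Define a regular pentagon and a truncated pyramid by
$$\Pi=\{y\in\mathbb R^2:\theta_j^\top y\le1\ \forall j\},\qquad
\mathcal K=\{(y,t):|t|\le\tfrac1{10},\ y\in(1+t)\Pi\}.$$
For $h\in[0,1]$, let $\mathcal Q_h^\star$ have density proportional to $1$ on $\mathcal K\cap(-\mathcal K)$, to $h$ on the rest of $\mathcal K\cup(-\mathcal K)$, and to $0$ elsewhere. The superposition of a convex set and its reflection is suggested by the example of [7], [9].

**Theorem 5.** *$\mathcal Q_h^\star$ is CCU if and only if $h\le2/5$. Each of the properties matrix unimodal, completely unimodal and reset-safe holds if and only if $h\le1/\sqrt5$.*

*Proof.* Put $c=\cos\frac\pi5$ and $s=\sin\frac\pi5$, so that $c/(1+c)=1/\sqrt5$ and $\frac1{10}<\frac{1-c}{1+c}$. Let $G$ be the five-cycle with edges $\{j,j+2\}$, let $n_j=(\theta_j,-1)$, and let
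$$\mathcal D=\{x=(y,t):|t|\le\tfrac1{10},\ |n_j^\top x|+|n_{j+1}^\top x|\le2\ \forall j\}.$$
Assumption 1 holds by definition.

*Identification of the density.* On $\mathcal K$ we have $n_j^\top x\le1$ and $|y|\le(1+t)/c$. Since $\theta_j+\theta_{j+1}=-2c\,\theta_{j+3}$, it follows that on $\mathcal K$
$$\begin{aligned}
(n_j+n_{j+1})^\top x&\ge-2c(1+t)-2t\ge-2,\\
|(n_j-n_{j+1})^\top x|&\le2.2\,s/c<2,\\
|(n_j+n_{j+2})^\top x|&\le2.2\cos(\tfrac{2\pi}5)/c+0.2<2.
\end{aligned}$$
The first two lines give $\pm\mathcal K\subseteq\mathcal D$. The first and third show that $J(x)$ has at most one element on $\pm\mathcal K$. Conversely, a point of $\mathcal D$ lies in both bodies if $J(x)$ is empty, and in exactly one if $J(x)$ is a singleton. So $\mathcal Q_h^\star$ is the distribution of Section III-C with all $h_j=h$.

*The CCU threshold.* Take $a_j=(1.15\,\theta_j,0)$ and $a_{j,j+2}=(a_j-a_{j+2})/2$. Assumption 2 holds because $1.15\,c<1$, $1.15(1+\cos\frac{2\pi}5)<2$ and $1.15(1+c)/2>1$. Independent sets of $G$ have at most two elements, and the five independent pairs cover each vertex twice. Theorem 2(b) therefore gives the threshold $2/5$.

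*Safety up to $1/\sqrt5$.* For $h=c/(1+c)$, take Lovász's vectors [12],
$$\xi=(1,0,0),\qquad \eta_j=\big(h,\sqrt{h(1-h)}\,\theta_j\big).$$
They satisfy (7), since $\eta_j^\top\eta_{j+2}=h^2-ch(1-h)=0$. The set $\mathrm{TH}(G)$ is convex and contains zero. Theorems 1–3 now give all three properties for $h\le1/\sqrt5$.

*Failure beyond $1/\sqrt5$.* The sections of $\pm\mathcal K$ at height $t$ have areas $5(s/c)(1\pm t)^2$. Their intersection is a decagon whose sides are alternately at distances $1\pm t$ from the origin, with lengths $2\big((1\mp t)-c(1\pm t)\big)/s>0$. Its area is $(10/s)\big[1-c-(1+c)t^2\big]$. On $|t|\le\frac1{10}$, the density of the third coordinate is thus proportional to
$$\frac{10hs}{c}(1+t^2)+\frac{10(1-2h)}{s}\big[1-c-(1+c)t^2\big].$$
The coefficient of $t^2$ is
$$\frac{10(1+c)}{sc}\big[h(1+c)-c\big],$$
which is positive for $h>1/\sqrt5$. This marginal is then not monotone unimodal, and all three properties fail by Theorems 1 and 3. ∎

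*Remark 1.* For $2/5<h\le1/\sqrt5$, adding a small independent Gaussian term gives a reset-safe disturbance with a smooth, everywhere positive density. It is still not CCU, because the CCU class is closed. Applying Theorem 2 to the section $t=0$ shows that the two classes already differ in the plane.

### B. Distance from the Classical Class

**Corollary 2.** *Let $2/5<h\le1/\sqrt5$. The product $(\mathcal Q_h^\star)^{\otimes N}$ on $\mathbb R^{3N}$ is reset-safe, and its total variation distance from the set of CCU distributions tends to one as $N\to\infty$.*

*Proof.* Safety follows from Theorems 1 and 3. By (9), there is a bounded continuous $\phi$ with non-negative mean under all CCU distributions and negative mean under $\mathcal Q_h^\star$.

There is also a polynomial $\psi\ge\phi$ with mean $-\alpha<0$ under $\mathcal Q_h^\star$. To obtain it, approximate $\phi$ from above on $|x|\le3$ and add $(|x|/2)^{2k}$ with $k$ large, noting that $\mathcal Q_h^\star$ is supported in $|x|<3/2$. Let $q$ be the degree of $\psi$, and put $\Psi=\alpha+N^{-1}\sum_i\psi(x_i)$.

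The Carbery–Wright inequality [16, Thm. 8] states that, for every log-concave distribution in any dimension and every polynomial $\Psi$ of degree at most $q$,
$$\Pr(|\Psi|\le t)\le c_0\,q\,(t/\mathbb E|\Psi|)^{1/q},$$
with $c_0$ absolute. A uniform distribution on a symmetric convex body has CCU marginals, so $\mathbb E\Psi\ge\alpha$. The set $\{|\Psi|<N^{-1/3}\}$ then has probability at most $c_0q(\alpha N^{1/3})^{-1/q}$. This set is open, so the bound extends to all CCU distributions. Under $(\mathcal Q_h^\star)^{\otimes N}$ its probability tends to one, by Chebyshev's inequality. ∎

### C. Arbitrary Graphs

Theorem 2 applies to every graph. Let $n_j$ be the coordinate vectors of $\mathbb R^m$, and let $\mathcal D$ be given by $|x_j|\le2$ and the inequalities of Assumption 1. Let $a_j$ have entry $3/2$ at $j$, entry $3/4$ at each neighbor of $j$, and zeros elsewhere. For an edge $jk$, the midpoint of $a_j$ and $a_k$ has entries $9/8$ at $j$ and $k$, so Assumption 2 holds.

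With all heights equal to $h>0$, this disturbance is CCU exactly when the fractional chromatic number of $G$ is at most $1/h$. Computing that number is NP-hard [17]. The semidefinite condition (7) certifies reset safety for every CCU member of the family, and in general for more.

## VI. Conclusions

For convex symmetric PRS and i.i.d. disturbances with a density, the closed-loop guarantee of [1] holds for all admissible designs exactly when the disturbance is completely unimodal. Central convex unimodality is not necessary. Matrix unimodality is a strictly weaker sufficient condition with the same closure properties, and it is exact on the family of Theorem 5. We have not determined whether every completely unimodal distribution is matrix unimodal. Our necessity results range over all state dimensions, so a particular plant may tolerate more.

## Appendix

### Proof of Lemma 1

If $S$ is monotone unimodal, integrating over the superlevel sets of $\sigma$ shows that $g(t)=\mathbb E\,\sigma(S+tv)$ is maximal at zero. Hence $g''(0)\le0$.

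Conversely, $g$ is even, so for $t>0$
$$g'(t)=\frac12\int_{-t}^tg''(\tau)\,d\tau=t\,\mathbb E\,\partial_v^2\bar\sigma(S)\le0,$$
where $\bar\sigma\in\mathcal T$ is the average of $\sigma(\cdot+\tau v)$ over $|\tau|\le t$. Let $\mathcal C$ be compact, convex and symmetric, with $\delta$-neighborhood $\mathcal C_\delta$. Then $\mathbf 1_{\mathcal C_\delta}*\gamma_{\delta^3}$ is a multiple of an element of $\mathcal T$, and it converges boundedly and pointwise to $\mathbf 1_{\mathcal C}$ as $\delta\to0$. This proves monotonicity for compact sets. General sets follow by inner approximation with symmetric convex hulls of compact subsets.

The criterion passes to mixtures and limits, and $\mathcal T$ is closed under convolution with uniform distributions on symmetric convex bodies. This gives the last statement. ∎

### Proof of Lemma 3

Take states $a\in\mathbb R^d$, $c_1,c_2\in\mathbb R$ and $y_0,\dots,y_n\in\mathbb R^m$. With $y_{n+1}:=0$, let the successor states be
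$$\begin{gathered}a^+=w,\qquad c_1^+=c_2,\qquad c_2^+=0,\\ y_0^+=y_1+M_0a+u,\qquad y_i^+=y_{i+1}+M_ia\quad(1\le i\le n).\end{gathered}$$
The matrix $A$ is nilpotent, and we take $K=0$. Initially $c_2=1$ and all other states vanish, so $c_1(k)=1$ at $k=1$ and $c_1(k)=0$ otherwise.

Let $\mathcal G=\{(a,c_1):0\le c_1\le1,\ a\in c_1\mathcal B\}$. Let $\mathcal W\subset\mathbb R^{d+1}$ be a centered closed ball with $\Pr((w,0)\notin\mathcal W)\le p^+-p$. Put
$$\mathcal R_x=\{(a,c_1)\in\mathcal W,\ y_0\in\mathcal C\},\qquad
\mathcal X=\{(a,c_1)\in\mathcal G\oplus\mathcal W,\ y_0\in\mathcal C\}.$$
Cancellation for compact convex sets gives $\mathcal Z=\{(a,c_1)\in\mathcal G,\ y_0=0\}$. Let $\mathcal U$ and $\mathcal R_u$ be the whole spaces, $\mathcal Z_f=\{0\}$ and $H=n+2$.

For $k\ge1$, the $y_0$-component of $e_k$ is distributed as $S_{\min\{k-1,n+1\}}$. Hence $\mathcal R_x$ is a PRS of level $p$. The zero input is feasible at $x(0)$, so the design is admissible.

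The constraint $y_0=0$ forces $u(0)=0$, so $x(1)$ has $a=w(0)$, $c_1=1$ and all other entries zero. This state lies in $\mathcal Z$ exactly when $w(0)\in\mathcal B$. It is then feasible, because the input can hold $y_0$ at zero while the other states vanish within $n+1$ steps. For $k\ge2$ we have $c_1=0$ and $a\ne0$ almost surely, so no further reset occurs.

The nominal value of $y_0$ is always zero. Therefore
$$y_0(n+2)=\sum_{i<n}M_iw(n-i)+\mathbf 1_{\{w(0)\notin\mathcal B\}}M_nw(0),$$
and $\Pr(x(n+2)\in\mathcal X)\le p^-<p$. ∎

### Two Auxiliary Lemmas

Call $V$ *convex on average* if both of the following hold:

- $V$ is a positive definite quadratic form plus a smooth, even, bounded function $\psi$ with bounded Hessian;
- $\int\nabla^2V\,d\kappa\succeq\delta I$ for some $\delta>0$ and all CCU distributions $\kappa$.

**Lemma 4.** *Let $V$ be convex on average and $N\ge1$. There is $\varepsilon_0>0$ with the following property. If $\rho\ge1$, $\omega$ is an even log-concave density supported in $|x|\le\rho$, and $0<\varepsilon\le\varepsilon_0/\rho^2$, then the density proportional to $\omega e^{-\varepsilon V}$ is unimodal of order $N$.*

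*Proof.* Fix $M=[M_0\cdots M_{N-1}]$ and $\sigma\in\mathcal T$, and use the scalar weight
$$F(y)=\prod_i(\omega*\gamma_s)(y_i)\,e^{-\varepsilon V(y_i)}.$$
Let $\nu$ have density proportional to $F(y)\sigma(My)$, and define $\nu_0$ likewise with $\psi$ omitted. Then $\nu_0$ is even and log-concave, and $\mathbb E_{\nu_0}|y|^2\le2N\rho^2$ for small $s$.

Every log-concave distribution satisfies $\operatorname{var}(g)\le c_0\,\mathbb E|y|^2\,\mathbb E|\nabla g|^2$, with $c_0$ absolute [18]. Also, $|\log(d\nu/d\nu_0)|\le2\varepsilon_0N\sup|\psi|$, and the marginals of $\nu_0$ are CCU. For $\varepsilon_0$ small, depending only on $V$ and $N$, comparison of the two densities gives
$$\operatorname{var}_\nu(g)\le8c_0N\rho^2\,\mathbb E_\nu|\nabla g|^2,\qquad \mathbb E_\nu\nabla^2V(y_i)\succeq\tfrac\delta2I.$$

Let $\Gamma$ bound the norm of $\nabla^2V$. For $a\in C_c^2$ put $b_i=\nabla_{y_i}a$, $\bar b_i=\mathbb E_\nu b_i$ and $\beta_i^2=\mathbb E_\nu|b_i-\bar b_i|^2$. Then
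$$\mathbb E_\nu\,b_i^\top\nabla^2V(y_i)\,b_i\ge\tfrac\delta2|\bar b_i|^2-2\Gamma|\bar b_i|\beta_i-\Gamma\beta_i^2\ge-(\Gamma+2\Gamma^2/\delta)\beta_i^2.$$
Moreover,
$$\sum_i\beta_i^2\le8c_0N\rho^2\,\mathbb E_\nu\sum_{j,k}(\partial_j\partial_ka)^2,\qquad
\Theta_F[\nabla a]\ge\varepsilon F\sum_ib_i^\top\nabla^2V(y_i)\,b_i.$$
Hence $I(a)\ge0$ once $8c_0N\varepsilon_0(\Gamma+2\Gamma^2/\delta)\le1$. Apply Lemma 2, let $s\to0$, and apply Lemma 1. ∎

The next lemma uses separation to construct a partner distribution, in the spirit of activation arguments in quantum information [19].

**Lemma 5.** *Let $\mathcal Q$ be symmetric and not CCU. There is a distribution $\mathcal P$ with density proportional to $\omega e^{-V}$ such that $\mathcal Q*\mathcal P$ is not monotone unimodal. Here $V$ is convex on average, and $\omega$ is smooth, even, log-concave and compactly supported.*

*Proof.* By Hahn–Banach, some bounded continuous $\phi$ satisfies $\int\phi\,d\mathcal Q<\inf_\kappa\int\phi\,d\kappa$, with the infimum over CCU distributions. Raise $\phi$ continuously to its supremum outside a large ball, then mollify, symmetrize and rescale affinely. This gives $\phi=c+\phi_0$, with $\phi_0$ smooth, even and compactly supported, and
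$$\int\phi\,d\mathcal Q\le-2,\qquad\int\phi\,d\kappa\ge3\quad\text{for all CCU }\kappa.$$
Taking $\kappa$ uniform on large balls shows $c\ge3$.

Write $x=(x_1,x')$. With an even cutoff $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$, put
$$\psi(x)=\chi(x_1/T)\int_0^{x_1}(x_1-t)\,\phi_0(t,x')\,dt,\qquad V_0=\tfrac c2x_1^2+\tfrac\Lambda2|x'|^2+\psi.$$
The function $\psi$ is even and compactly supported, and $\partial_1^2\psi=\phi_0+O(1/T)$ uniformly. For large $T$ we obtain $\int\partial_1^2V_0\,d\mathcal Q\le-1$ and $\int\partial_1^2V_0\,d\kappa\ge2$. Since $\nabla^2\psi$ is bounded, a large $\Lambda$ then makes $V_0$ convex on average.

Let $\omega_0$ be smooth, even, log-concave, supported in the unit ball and equal to one near zero. For example, convolve the indicator of a smaller ball with a narrow log-concave bump. Put
$$g_\rho(x)=\omega_0(x/\rho)\,e^{-V_0(x)/\rho^2}.$$
Since $|\nabla V_0(x)|=O(|x|)$, the functions $\rho^2\partial_1^2g_\rho$ are uniformly bounded for $\rho\ge1$. They converge pointwise to $-\partial_1^2V_0$. For large $\rho$, the even function $g_\rho*\mathcal Q$ therefore has a positive second derivative in $x_1$ at zero, so it is not maximal there. A small ball then violates monotone unimodality. Take $\mathcal P$ with density proportional to $g_\rho$. ∎

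### Proof of Theorem 4

By Theorem 5, $\mathcal Q^\star_{1/\sqrt5}$ is monotone unimodal and not CCU. Let $\mathcal P_1$ be its partner from Lemma 5. By Lemma 1, $\mathcal P_1$ is not CCU, so it has a partner $\mathcal P_2$.

The density $f$ of $\mathcal P_1\otimes\mathcal P_2$ is proportional to $\omega e^{-V}$, with $\omega$ continuous, even, log-concave and compactly supported. The function $V$ is convex on average, since its Hessian is block diagonal and marginals of CCU distributions are CCU. With $T=[I\ I]$, the proof of Lemma 5 gives a centered ball $\mathcal C_0$ and a vector $v$ such that
$$\int_{\{Ty+v\in\mathcal C_0\}}f\;>\;\int_{\{Ty\in\mathcal C_0\}}f.\tag{12}$$

For an integer $J$, let $\mathcal Q$ have density proportional to $f^{1/J}$. By Lemma 4, $\mathcal Q$ is unimodal of order $N$ when $J$ is large. It is not unimodal of order $J$. To see this, divide
$$\Pr\big(Tw_0+v\in\mathcal C_0,\ |w_i-w_0|\le\tau\ \text{ for }1\le i<J\big)$$
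by the $(J-1)$-th power of the volume of a ball of radius $\tau$. As $\tau\to0$, the quotient tends to a fixed positive multiple of the left side of (12). With $v=0$, it tends to the same multiple of the right side. So for small $\tau$, a shift increases the probability of a symmetric convex set.

The symmetric case in the proof of Theorem 3, with $\beta<p$, now provides data $M_i,\mathcal C,\mathcal B$ for Lemma 3 with $p^-<\min\{p,p^+\}$. It remains to move the interval $(p^-,p^+)$ so that it contains $p$. Choose $\eta\in(0,1)$ slightly above $(1-p)/(1-p^-)$, so that
$$1-\eta(1-p^-)<p<1-\eta(1-p^+).$$

Append to the disturbance an independent component $\zeta\in\mathbb R^l$. With probability $\eta$ it is uniform on the unit ball, and otherwise it is uniform on the ball of radius $1/2$. This component is CCU, so by Lemma 1 the enlarged disturbance is still unimodal of order $N$.

Append $\zeta_0$ to the filter output, replace $\mathcal B$ by its product with the unit ball, and replace $\mathcal C$ by the symmetric convex body
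$$\mathcal C'=\big\{(y,\zeta):|\zeta|\le1,\ y\in\big(1+\Lambda(1-|\zeta|)\big)\mathcal C\big\}.$$
As $l\to\infty$, $|\zeta_0|$ concentrates at $1$ and $1/2$, with probabilities $\eta$ and $1-\eta$. For any $Y$ independent of $\zeta_0$, letting first $l\to\infty$ and then $\Lambda\to\infty$ therefore gives
$$\Pr\big((Y,\zeta_0)\in\mathcal C'\big)\to1-\eta\big(1-\Pr(Y\in\mathcal C)\big).$$
For suitable $\Lambda$ and $l$, the new values of $p^-$ and $p^+$ enclose $p$, and Lemma 3 applies. ∎
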